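# An elementary proof of the rounding guarantee for the gap relaxation of $(2+p)$-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk and van Maaren stated that, if the gap relaxation of a $(2+p)$-SAT formula is feasible, then the better of deterministic and randomized rounding satisfies, in expectation, a fraction of at least $\max\{1-p,\ 0.7066p+0.91226(1-p)\}$ of the clauses. Their argument sketches a nonconvex optimization over volumes of spherical tetrahedra. We give a short and complete proof, for every $p$ and every feasible solution, which uses only the probability that a random hyperplane separates two vectors and calculus in one variable. The statement also has a stronger reading, in which the scheme is chosen before the hyperplane is drawn. We show that this reading is true for $p\le 0.83$ and false for $p\ge 0.84$.

**Keywords:** satisfiability, semidefinite programming, hyperplane rounding, approximation guarantees

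## 1. Introduction

A $(2+p)$-SAT formula is a CNF formula in which a fraction $p$ of the clauses have three literals and the others have two. De Klerk, van Maaren and Warners [5] introduced a semidefinite relaxation of such formulae, the *gap relaxation*, which has a single constraint for each clause (see also the survey [2]). A feasible solution can be rounded deterministically, by taking signs, or with a random hyperplane, in the manner of Goemans and Williamson [7] and Karloff and Zwick [8].

Fix a feasible solution, and let $D$ and $R$ be the fractions of clauses satisfied by the deterministic and the randomized assignment. The main theorem of de Klerk and van Maaren [4, theorem 6.1] says that one of the two schemes achieves

$$g(p):=\max\{1-p,\ 0.7066p+0.91226(1-p)\}.$$

Their concluding section specifies that both schemes are run, that the better assignment is kept, and that the bound holds in expectation. In symbols,

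$$\mathbb E\max\{D,R\}\ \ge\ g(p). \tag{1}$$

We prove (1) for all $p$ and all feasible solutions.

The analysis in [4] follows that of Karloff and Zwick [8], whose own 7/8 guarantee was established with computer assistance [11]. It writes the failure probability of a 3-clause as the volume of a spherical tetrahedron, and then solves two nonconvex optimization problems in six variables. The solution of the first is sketched, and that of the second is reported without proof. We know of no later proof of the theorem. In the proof below no volume is computed: one problem is replaced by a count of separated pairs, and the other by a reflection. The numerical work consists of a few evaluations of elementary functions.

The place of the expectation in (1) matters. The computation in [4, section 6.3] aims at the stronger inequality $\max\{D,\mathbb E R\}\ge g(p)$. It relies on a worst-case probability of about $0.8025$ for clauses missed by deterministic rounding, whereas the true infimum is $\arccos(-4/5)/\pi=0.7951\ldots$. We show that the stronger inequality holds for $p\le0.83$ but has counterexamples for every rational $p\ge0.84$.

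Several of our tools are borrowed. Bounding the probability that a set is split by counting separated pairs goes back to [7] and to Andersson and Engebretsen [1]. The constant $0.91226$ is familiar from Zwick's work on not-all-equal clauses [9], and the two extremal shapes in lemma 4.1 also occur in Brakensiek et al. [3]. Analysing the better of two assignments through a random choice between them is the method of [6]. We make this choice depend on the hyperplane by tilting one vector into a new dimension, a device related to Zwick's outward rotations [10].

### Outline

Sections 2 and 3 describe the relaxation and the two rounding schemes. Section 4 proves (1). Section 5, which is not needed for (1), deals with the stronger reading.

## 2. The gap relaxation in vector form

Let $p_1,\dots,p_n$ be the logical variables. A solution of the relaxation is a positive semidefinite matrix with unit diagonal, which we regard as the Gram matrix of unit vectors $v_1,\dots,v_n,v_T$. The literal $p_j$ is represented by $v_j$, and $\neg p_j$ by $-v_j$.

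When a clause of length $\ell$ is under discussion, $u_1,\dots,u_\ell$ denote the vectors of its literals, and

$$u_0:=-v_T,\qquad t_{ij}:=u_i^Tu_j,\qquad \theta_{ij}:=\arccos t_{ij}.$$

The constraints (9) and (12) of [4] then take the following form.

**Definition 2.1** (Gap relaxation). The vectors are *feasible* if every 2-clause satisfies

$$t_{01}+t_{02}+t_{12}=-1, \tag{2}$$

and every 3-clause satisfies

$$\sum_{0\le i<j\le3}t_{ij}\le0. \tag{3}$$

Throughout sections 3 and 4 an arbitrary feasible solution is fixed.

## 3. Rounding procedures

### 3.1. Deterministic rounding

This scheme makes $p_j$ true if $v_T^Tv_j>0$ and false if $v_T^Tv_j<0$. Ties are broken so that all 2-clauses are satisfied, as in [5].

Here is a short proof that this is possible. Choose an orthonormal basis beginning with $v_T$, and call a literal true if the first nonzero coordinate of its vector is positive. For a 2-clause, (2) gives $v_T^T(u_1+u_2)=1+t_{12}\ge0$. Either one of $u_1,u_2$ has positive first coordinate, or $t_{12}=-1$ and $u_2=-u_1$. In both cases one literal is true. Any other tie-breaking rule that satisfies the 2-clauses serves equally well below. In particular, $D\ge1-p$.

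Call a 3-clause *acute* if $t_{01},t_{02},t_{03}\ge0$. Deterministic rounding satisfies every 3-clause that is not acute.

### 3.2. Randomized rounding with hyperplanes

Draw a standard normal vector $r$, and make a literal true if the hyperplane $r^\perp$ separates its vector from $u_0$. We ignore the null event that one of the vectors considered lies in the hyperplane. A set of vectors is *split* if they are not all on one side. Thus a clause is satisfied exactly when $u_0,\dots,u_\ell$ are split.

Two unit vectors at angle $\theta$ are separated with probability $\theta/\pi$ [7], as one sees by projecting $r$ onto a plane containing them. Among three vectors, the number of separated pairs is two if they are split, and zero otherwise. Hence three unit vectors with pairwise angles $\theta_1,\theta_2,\theta_3$ are split with probability

$$\frac{\theta_1+\theta_2+\theta_3}{2\pi}. \tag{4}$$

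## 4. Approximation guarantees

We use the constants

$$\beta:=\frac1\pi\arccos\Big(-\frac45\Big)=0.795167\ldots,\qquad \gamma:=\frac3{2\pi}\arccos\Big(-\frac13\Big)=0.912260\ldots.$$

### 4.1. Randomized rounding for 2-clauses

The following estimate for three vectors will serve for both clause lengths.

**Lemma 4.1.** Let $0\le s\le1$. Three unit vectors whose pairwise inner products sum to at most $-s$ are split with probability at least $\lambda(s)/\pi$, where

$$\lambda(s):=\min\Big\{\arccos\Big(-\frac{1+s}2\Big),\ \frac32\arccos\Big(-\frac s3\Big)\Big\}.$$

*Proof.* Let $\theta_1\ge\theta_2\ge\theta_3$ be the angles and $L$ half their sum. By (4) the probability is $L/\pi$, so $L\le\pi$. The two smallest cosines have a nonpositive sum, whence $\theta_1+\theta_2\ge\pi$ and

$$\cos\theta_1+\cos\theta_2=2\cos\frac{\theta_1+\theta_2}2\cos\frac{\theta_1-\theta_2}2\ \ge\ 2\cos\frac{\theta_1+\theta_2}2 .$$

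Therefore $-s\ge h(\theta_3)$, where $h(\theta):=\cos\theta+2\cos(L-\theta/2)$ and $0\le\theta_3\le2L/3$. We have

$$h'(\theta)=2\cos\Big(\frac L2+\frac\theta4\Big)\sin\Big(\frac L2-\frac{3\theta}4\Big).$$

On $[0,2L/3]$ the sine is nonnegative and the cosine is decreasing, so $h$ takes its minimum at an endpoint. Thus $-s\ge1+2\cos L$ or $-s\ge3\cos(2L/3)$. Either inequality gives $L\ge\lambda(s)$. $\square$

Since $\lambda(1)=\pi\gamma$, condition (2) shows that randomized rounding satisfies each 2-clause with probability at least $\gamma$.

### 4.2. Randomized rounding for acute 3-clauses

For an acute clause, a reflection reduces the question about four vectors to one about three.

**Lemma 4.2.** Randomized rounding satisfies an acute 3-clause with probability at least $\beta$.

*Proof.* Let $N$ be the number of true literals, let $q_k:=\Pr(N=k)$, and put $s:=t_{01}+t_{02}+t_{03}\ge0$. We must show that $q_0\le1-\beta$.

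The vectors $u_1,u_2,u_3$ are split with probability $1-q_0-q_3$, and $t_{12}+t_{13}+t_{23}\le-s$ by (3). If $s\ge3/5$, lemma 4.1 gives $q_0+q_3\le1-\lambda(3/5)/\pi=1-\beta$, and we are done. So let $s<3/5$. The same lemma gives

$$q_0+q_3\le1-\frac{\lambda(s)}\pi. \tag{5}$$

The reflected vector $r^*:=2(r^Tu_0)u_0-r$ is again standard normal. Let $N^*$ be the number of literals that it makes true. No literal is true under both $r$ and $r^*$, because

$$(r^Tu_i)(r^Tu_0)+(r^{*T}u_i)(r^{*T}u_0)=2t_{0i}(r^Tu_0)^2\ge0 .$$

Hence $N+N^*\le3$. With $\varphi(k):=\mathbf 1_{k=0}-\mathbf 1_{k=3}$, it follows that

$$\varphi(N)+\varphi(N^*)\le3-N-N^*.$$

Indeed, the left side is $0$ if $N+N^*=3$, at most $1$ if $N+N^*=2$, and never more than $2$. Taking expectations, and using $\mathbb EN=\sum_i\theta_{0i}/\pi$, we obtain

$$q_0-q_3\le\frac32-\mathbb EN=\frac1\pi\sum_{i=1}^3\arcsin t_{0i}\le\frac{\arcsin s}\pi. \tag{6}$$

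The last step holds because $\arcsin$ is convex on $[0,1]$ and vanishes at $0$.

Adding (5) and (6) gives $2\pi q_0\le\pi-\lambda(s)+\arcsin s$. The right side increases on $[0,3/5]$, since the two functions defining $\lambda$ have derivatives $1/\sqrt{4-(1+s)^2}$ and $3/(2\sqrt{9-s^2})$, both below $1$ there. At $s=3/5$ it equals $2\pi(1-\beta)$. $\square$

### 4.3. Combining the two schemes

Add a dimension, spanned by a unit vector $e$ orthogonal to all the vectors of the solution, and draw $r$ in the enlarged space. This does not affect randomized rounding. Put

$$\eta:=0.088\,\pi,\qquad u':=(\cos\eta)\,u_0+(\sin\eta)\,e,$$

and let $F$ be the event that the hyperplane separates $u'$ from $u_0$. This event is the same for all clauses, and $\Pr(F)=0.088$. We shall use the deterministic assignment on $F$ and the randomized one off $F$.

**Lemma 4.3.** For any 3-clause, let $\sigma$ be the probability that $F$ occurs or randomized rounding satisfies the clause. Then $\sigma>0.7066$.

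*Proof.* We first bound $\sigma$ by a sum of angles. Condition on the component of $r$ orthogonal to $e$. This fixes the number $N$ of true literals. The conditional probability $w$ of $F$ is at most $1/2$, since $F$ requires $r^Te$ and $r^Tu_0$ to have opposite signs.

Let $Z$ be $\mathbf 1_F$ plus the number of separated pairs among $u',u_1,u_2,u_3$. Then $Z=N(4-N)$ off $F$, and $Z=1+(N+1)(3-N)$ on $F$. For $N=0,1,2,3$, the conditional mean of $Z$ is therefore

$$4w,\qquad 3+2w,\qquad 4,\qquad 3-2w,$$

while the event defining $\sigma$ has conditional probability $w,1,1,1$. So $4\sigma\ge\mathbb EZ$, that is,

$$4\pi\sigma\ \ge\ \eta+\sum_{i=1}^3\arccos(t_{0i}\cos\eta)+\sum_{1\le i<j\le3}\arccos t_{ij}. \tag{7}$$

If some $t_{ij}$ with $0\le i<j\le 3$ is below $-5/8$, that pair alone is separated with probability above $\arccos(-5/8)/\pi>0.71$, and we are done. So assume that all six are at least $-5/8$.

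Then two inner products with a common index cannot both exceed $4/5$. For if $t_{ab},t_{ac}>4/5$, the triangle inequality for angles gives $t_{bc}>\cos(2\arccos\frac45)=7/25$. The sum in (3) would then exceed $47/25-15/8>0$. Consequently, in each of the two sums in (7), at most one inner product exceeds $4/5$.

For $\kappa\in\{1,\cos\eta\}$ define

$$f_\kappa(t):=\arccos(\kappa t)+\tfrac98t,\qquad \tau_\kappa:=\sqrt{\kappa^{-2}-64/81}.$$

The derivative $f_\kappa'(t)$ is positive exactly when $|t|<\tau_\kappa$. Hence, for $0\le T\le1$, the minimum of $f_\kappa$ on $[-1,T]$ is attained at $-\tau_\kappa$ or at $T$. The values we need are these:

| $\kappa$ | $f_\kappa(-\tau_\kappa)$ | $f_\kappa(4/5)$ | $f_\kappa(1)$ |
|---|---|---|---|
| $\cos\eta$ | $1.509\ldots$ | $1.592\ldots$ | $1.401\ldots$ |
| $1$ | $1.531\ldots$ | $1.543\ldots$ | $1.125$ |

Adding $9/8$ times the nonpositive sum (3) to the right side of (7), we find

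$$\begin{aligned}4\pi\sigma&\ge\eta+\sum_{i=1}^3f_{\cos\eta}(t_{0i})+\sum_{1\le i<j\le3}f_1(t_{ij})\\&\ge0.276+(1.401+2\cdot1.509)+(1.125+2\cdot1.531)=8.882.\end{aligned}$$

Since $4\pi\cdot0.7066<8.880$, the lemma follows. $\square$

We can now prove the theorem of de Klerk and van Maaren.

**Theorem 4.4.** For every $(2+p)$-SAT formula and every feasible solution of its gap relaxation, the better of the deterministic and the randomized assignment satisfies an expected fraction of at least

$$\max\{1-p,\ 0.7066p+0.91226(1-p)\}$$

of the clauses. In particular, for some hyperplane one of the two assignments attains this fraction.

*Proof.* We know that $D\ge1-p$. Consider the assignment that is the deterministic one on $F$ and the randomized one off $F$. It never satisfies a fraction greater than $\max\{D,R\}$, and it treats the clauses as follows.

- A 2-clause is satisfied on $F$, so it is satisfied with probability at least $\gamma>0.91226$, by section 4.1.
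- An acute 3-clause is satisfied with probability at least $\beta-\Pr(F)>0.7071$, by lemma 4.2.
- Any other 3-clause is satisfied on $F$, so it is satisfied with probability $\sigma>0.7066$, by lemma 4.3.

Averaging over the clauses completes the proof. $\square$

## 5. Choosing the scheme in advance

If one has to commit to a scheme before seeing the hyperplane, the relevant quantity is $\max\{D,\mathbb ER\}$. This can be smaller than $g(p)$.

To construct examples, take clauses on disjoint sets of variables, so that they share only $u_0$. The vectors of each 3-clause will lie in a plane, and we describe $(u_0,u_1,u_2,u_3)$ by polar angles. Planar vectors spanning an arc of length $\phi\le\pi$ are split with probability $\phi/\pi$.

- **Type A** has angles $(0^\circ,120^\circ,120^\circ,0^\circ)$. The sum in (3) is $0$. Deterministic rounding satisfies the clause, and randomized rounding does so with probability $2/3$.
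- **Type B** has angles $(0^\circ,-55^\circ,89^\circ,89^\circ)$. The sum in (3) is $1+\cos55^\circ+2\cos89^\circ+2\cos144^\circ=-0.009\ldots$. Deterministic rounding fails, and randomized rounding succeeds with probability $4/5$.

Twelve clauses of type A and five of type B give a feasible solution with

$$D=\mathbb ER=\frac{12}{17}=0.7058\ldots<g(1).$$

The next theorem gives the constants that are correct for this reading.

**Theorem 5.1.** Let

$$c_3:=\frac{3\beta}{3\beta+1}=0.70462\ldots,\qquad c_2:=1-\frac{3(1-\gamma)}{3\beta+1}=0.92225\ldots.$$

Every feasible solution of the gap relaxation of a $(2+p)$-SAT formula satisfies

$$\max\{D,\mathbb ER\}\ge\max\{1-p,\ c_3p+c_2(1-p)\}.$$

For each rational $p\ge0.1$ the bound is best possible. Consequently, $\max\{D,\mathbb ER\}\ge g(p)$ always holds if $p\le0.83$, and for each rational $p\ge0.84$ it fails for some formula and feasible solution.

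*Proof.* We first check that randomized rounding satisfies any 3-clause with probability at least $2/3$, the value found in [4]. This is clear if some $\theta_{ij}\ge2\pi/3$. Otherwise $\theta_{ij}\ge\frac{4\pi}9(1-t_{ij})$ for all six pairs, because $(1-\cos\theta)/\theta$ increases on $(0,2\pi/3]$. By (3) the expected number of separated pairs is then at least $8/3$. A hyperplane never separates more than four of the pairs, so the claim follows.

Put $\omega:=3/(3\beta+1)$, and consider the average $(1-\omega)D+\omega\,\mathbb ER$. A 2-clause contributes at least $1-\omega+\omega\gamma=c_2$ to it. An acute 3-clause contributes at least $\omega\beta=c_3$, and any other 3-clause at least $1-\omega+2\omega/3=c_3$. Together with $D\ge1-p$, this proves the bound.

All three estimates are sharp. For 2-clauses take $t_{01}=t_{02}=t_{12}=-1/3$, and for 3-clauses that are not acute take type A. For acute clauses take the polar angles

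$$\big(0,\ -\arccos\tfrac35-2\varepsilon,\ \tfrac\pi2-\varepsilon,\ \tfrac\pi2-\varepsilon\big)$$

with $\varepsilon>0$ small. The sum in (3) is then $-\frac45\varepsilon+O(\varepsilon^2)<0$. Deterministic rounding fails, and randomized rounding succeeds with probability $\beta+\varepsilon/\pi$.

Build a formula from these three kinds of clause, with a fraction $x$ of the 3-clauses acute. As $\varepsilon\to0$, the difference $D-\mathbb ER$ tends to an affine function of $x$. This function is positive at $x=0$, and at $x=1$ it equals $(1-\gamma)(1-p)-\beta p$, which is negative for $p\ge0.1$. Choosing a rational $x$ close to its zero brings both $D$ and $\mathbb ER$ arbitrarily close to $c_3p+c_2(1-p)$.

Finally, $c_3p+c_2(1-p)$ exceeds $0.7066p+0.91226(1-p)$ for $p\le0.83$, and is smaller for $p\ge0.84$. $\square$

## 6. Conclusions

The guarantee of de Klerk and van Maaren for the better of the two rounded assignments follows from three elementary estimates, none of which involves a spherical volume. For the same solution of the relaxation, looking at the hyperplane before choosing between the assignments gives a real gain: without it, the best guarantee at $p=1$ is $0.70462\ldots$ rather than $0.7066$. We have not determined the best constant in theorem 4.4.
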